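# A Short Proof of the Quantization Bound for the Density-Weighted Nyström Method

Claude

*Autonomous unpublished manuscript*

The density-weighted Nyström method of Zhang and Kwok replaces a kernel matrix with a block-wise constant one. Its main guarantee bounds the squared Frobenius error by a sum of seven terms involving four distortion measures. We give a proof, consisting of two displayed formulas, that the first term alone is an upper bound. The idea is to keep the quantization residuals as vectors, so that their cross terms sum to a nonpositive quantity. The resulting bound is a constant multiple of the $k$-means objective, and the constant is optimal, even for the gaussian kernel.

## 1 Introduction

Kernel principal component analysis and spectral clustering require eigenvectors of an $n\times n$ kernel matrix $K$. For large $n$, the Nyström method (Williams & Seeger, 2001) approximates them using $m\ll n$ landmark points. Zhang and Kwok (2006, 2009) take the landmarks to be cluster centers and weight them by the cluster sizes. This amounts to diagonalizing the kernel matrix $\bar W$ obtained by moving every sample to its center. Their main theorem (Zhang & Kwok, 2009, proposition 2) bounds the difference between $K$ and $\bar W$, and it is their reason for choosing the landmarks by $k$-means.

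Several related analyses are available. Zhang, Tsang, and Kwok (2008) and Zhang and Kwok (2010) bound the Nyström low-rank error by the quantization error, using a Lipschitz condition on the two arguments of the kernel. Amini and Razaee (2021) use a similar condition to study random kernel matrices. Huang, Yan, Jordan, and Taft (2008) and Yan, Huang, and Jordan (2009) treat quantization as an additive perturbation of the samples. Si, Hsieh, and Dhillon (2017) exploit clustering structure for shift-invariant kernels. The Lipschitz condition gives the shortest earlier route we know to a bound on $\|K-\bar W\|_F$, but its constant is too large to recover the theorem of Zhang and Kwok (see section 4.2).

Both that route and the original proof charge a pair of samples for the lengths of their two residuals. However, a stationary kernel is affected only by the *difference* of the residuals, and the squared differences can be summed exactly. This observation shortens the proof and removes six of the seven terms.

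Section 2 reviews the known bound, and section 3 states the stronger one. Section 4 compares the arguments, and section 5 concludes. Proofs are in the appendixes, with the whole proof of the main theorem in appendix A.

## 2 The Block-Quantization Bound

Let $x_1,\dots,x_n$ be points of a Euclidean space, divided into nonempty clusters $S_1,\dots,S_m$ with centers $z_1,\dots,z_m$. Write $c(i)$ for the index of the cluster containing $x_i$. The kernel is $k(\|x-y\|^2/\sigma^2)$, where $k$ is differentiable on $[0,\infty)$ and $\xi=\sup_{t\ge0}|k'(t)|$ is finite. Thus

$$K_{ij}=k\big(\|x_i-x_j\|^2/\sigma^2\big),\qquad \bar W_{ij}=k\big(\|z_{c(i)}-z_{c(j)}\|^2/\sigma^2\big).$$

Define the diameter, the residuals, and the distortions by

$$R=\max_{i,j}\|x_i-x_j\|,\qquad e_i=x_i-z_{c(i)},\qquad D_t=\sum_{i=1}^n\|e_i\|^t .$$

Zhang and Kwok (2009, appendix B) work under the assumption

$$\|z_p-z_q\|\le R\quad\text{for all }p,q. \tag{2.1}$$

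It holds whenever the centers lie in the convex hull of the samples, since that hull has diameter $R$. In particular, it holds for both of their landmark rules, $k$-means and sequential sampling. Their theorem is

$$\|K-\bar W\|_F^2\le\frac{8\xi^2}{\sigma^4}\Big(nR^2D_2+nRD_3+\tfrac14nD_4+R^2D_1^2+\tfrac34D_2^2+3RD_2D_1+D_3D_1\Big). \tag{2.2}$$

Their statement omits the square on the left, while their proof establishes inequality 2.2. The omission is a misprint, since the unsquared inequality is false (see proposition 3).

## 3 A One-Term Bound

**3.1 Main Result.** Quantization changes the vector $x_i-x_j$ by $e_j-e_i$, so the error in entry $(i,j)$ is at most a fixed multiple of $\|e_i-e_j\|$. Summing the squares gives the following result, proved in appendix A.

**Proposition 1.** *In the setting of section 2, with assumption 2.1,*

$$\|K-\bar W\|_F^2\le\frac{8\xi^2}{\sigma^4}\,nR^2D_2. \tag{3.1}$$

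*In particular, inequality 2.2 holds.*

Of the four distortions in inequality 2.2, $k$-means is designed to reduce only $D_2$. Proposition 1 shows that the other three are not needed. For a given data set and kernel, minimizing the bound is exactly the $k$-means problem.

**3.2 Arbitrary Landmark Points.** Assumption 2.1 appears in the proof of Zhang and Kwok but not in their statement. For completeness, we show in appendix B that inequality 2.2 remains true without it.

**Proposition 2.** *Inequality 2.2 holds for arbitrary points $z_1,\dots,z_m$.*

**3.3 Tightness.** A one-dimensional example, given in appendix C, shows that the short argument already gives the best constant.

**Proposition 3.** *No absolute constant smaller than 8 is valid in inequality 3.1, even for the gaussian kernel and an optimal $k$-means partition with $m=2$. In the same class of examples, inequality 2.2 can fail if its left-hand side is replaced by $\|K-\bar W\|_F$.*

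## 4 Discussion

**4.1 Relationship with the Original Proof.** Our first step, the mean value theorem, is taken from Zhang and Kwok (2009). They then factor a difference of squared distances into two scalar factors and estimate these by triangle inequalities in both directions. This produces a quartic polynomial in $\|e_i\|$ and $\|e_j\|$, which is expanded and summed term by term.

We write the same difference as one inner product and finish with the classical identity that expresses a variance through pairwise squared distances. There is no quartic to expand, and $D_1$, $D_3$, and $D_4$ never arise. Passing to lengths would leave the positive cross term $2D_1^2$ even at second order. With vectors, the cross term is $-2\|\sum_ie_i\|^2$ and can be dropped.

**4.2 Relationship with Lipschitz Conditions.** Zhang et al. (2008) and Zhang and Kwok (2010) consider kernels $\kappa$ satisfying

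$$\big(\kappa(a,b)-\kappa(a',b')\big)^2\le\eta\big(\|a-a'\|^2+\|b-b'\|^2\big).$$

Summing over the entries gives $\|K-\bar W\|_F^2\le2\eta nD_2$. For the kernels of section 2 on a set of diameter $R$, the best uniform choice is $\eta=8\xi^2R^2/\sigma^4$. (Take a wide gaussian and move both ends of a diameter slightly inward.) This gives inequality 3.1 with 16 in place of 8, which does not imply inequality 2.2. In the example of appendix C, it equals $32n\epsilon^2/\sigma^4$, whereas the right-hand side of inequality 2.2 is $16(n+2)\epsilon^2/\sigma^4+O(\epsilon^3)$.

Our argument saves the same factor of two for any kernel $f(x-y)$ with $f$ an $L$-Lipschitz function. Each entry then changes by at most $L\|e_i-e_j\|$, so equation A.2 gives $\|K-\bar W\|_F^2\le2nL^2D_2$ for arbitrary centers.

**4.3 The Eigensystems.** The other two propositions of Zhang and Kwok (2009) are algebraic and independent of the error bound. Each is a standard matrix identity, for which we claim no novelty. Let $W$ be the kernel matrix of the centers, and let $M$ be the $n\times m$ cluster indicator matrix.

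First, $\bar W=MWM^\top$, and the size-weighted matrix is $\tilde W=WM^\top M$. Hence $\bar WM=M\tilde W$. Since $M$ is injective, it maps each eigenvector of $\tilde W$ to a piecewise constant eigenvector of $\bar W$ with the same eigenvalue. Every eigenvector of $\bar W$ with nonzero eigenvalue lies in the range of $M$ and so arises in this way. This is their proposition 1.

Second, let $P$ be a diagonal matrix of positive weights, and let $\Delta$ be the diagonal matrix of row sums of $WP$, assumed positive. The row sums of $PWP$ form the diagonal of $P\Delta$, and

$$(P\Delta)^{-1/2}\,PWP\,(P\Delta)^{-1/2}=P^{1/2}\big(\Delta^{-1/2}\,WP\,\Delta^{-1/2}\big)P^{-1/2}.$$

The two normalized matrices therefore have the same eigenvalues, and their eigenvectors correspond through $P^{1/2}$. This is their proposition 3.

## 5 Conclusion

The error bound for the density-weighted Nyström method follows from one entrywise estimate and one variance identity. The same two steps reduce it to a multiple of the $k$-means objective, with the best possible constant. The argument relies on shift invariance, and we have not addressed sharp constants for other families, such as polynomial kernels.

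## Appendix A: Proof of Proposition 1

Fix $i,j$, and put $u=x_i-x_j$ and $v=z_{c(i)}-z_{c(j)}$. Then $u-v=e_i-e_j$ and $\|u\|,\|v\|\le R$. By the mean value theorem and the Cauchy-Schwarz inequality,

$$|K_{ij}-\bar W_{ij}|\le\frac{\xi}{\sigma^2}\Big|\|u\|^2-\|v\|^2\Big|=\frac{\xi}{\sigma^2}\big|\langle u+v,\,u-v\rangle\big|\le\frac{2\xi R}{\sigma^2}\|e_i-e_j\|. \tag{A.1}$$

Square, sum over $i$ and $j$, and use

$$\sum_{i,j=1}^n\|e_i-e_j\|^2=2n\sum_{i=1}^n\|e_i\|^2-2\Big\|\sum_{i=1}^ne_i\Big\|^2\le2nD_2. \tag{A.2}$$

This gives inequality 3.1. Inequality 2.2 follows because its other six terms are nonnegative. ∎

## Appendix B: Proof of Proposition 2

Only the last step of inequality A.1 uses assumption 2.1. Put $s_{ij}=\|e_i\|+\|e_j\|$. For arbitrary centers, $\|u-v\|\le s_{ij}$ and $\|u+v\|=\|2u-(u-v)\|\le2R+s_{ij}$. Therefore,

$$\|K-\bar W\|_F^2\le\frac{\xi^2}{\sigma^4}\sum_{i,j}\big(4R^2s_{ij}^2+4Rs_{ij}^3+s_{ij}^4\big).$$

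This is the sum that Zhang and Kwok reach under assumption 2.1. It equals the right-hand side of inequality 2.2, since the binomial theorem gives

$$\sum_{i,j}s_{ij}^2=2nD_2+2D_1^2,\qquad\sum_{i,j}s_{ij}^3=2nD_3+6D_2D_1,\qquad\sum_{i,j}s_{ij}^4=2nD_4+8D_3D_1+6D_2^2 .$$

∎

## Appendix C: Proof of Proposition 3

Let $n\ge3$ and $0<\epsilon<1/4$. On the real line, let $S_1$ consist of $n-2$ samples at $0$, and let $S_2=\{1-2\epsilon,1\}$. The centroids are $0$ and $1-\epsilon$, so $R=1$ and $D_t=2\epsilon^t$. Any other partition into two clusters puts a zero and a nonzero sample together, at a cost of at least $(1-2\epsilon)^2/2>2\epsilon^2$. The chosen partition is thus optimal.

Take $k(t)=\exp(-t)$, so that $\xi=1$, and write $g(s)=\exp(-s^2/\sigma^2)$. For fixed $n$ and $\sigma$, as $\epsilon\to0$,

$$
\begin{aligned}
\|K-\bar W\|_F^2&=2(n-2)\Big[\big(g(1)-g(1-\epsilon)\big)^2+\big(g(1-2\epsilon)-g(1-\epsilon)\big)^2\Big]+2\big(1-g(2\epsilon)\big)^2\\
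&=16(n-2)\,\sigma^{-4}\exp(-2/\sigma^2)\,\epsilon^2+O(\epsilon^3).
\end{aligned}
$$

The right-hand side of inequality 3.1 is $16n\sigma^{-4}\epsilon^2$. The ratio of the two sides tends to $(1-2/n)\exp(-2/\sigma^2)$, which is arbitrarily close to 1 for large $n$ and $\sigma$. This proves the first claim.

For the second claim, $\|K-\bar W\|_F$ is asymptotic to a positive multiple of $\epsilon$, while the right-hand side of inequality 2.2 is $O(\epsilon^2)$. The unsquared inequality therefore fails for small $\epsilon$. ∎
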